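# On the Kernels That Preserve Developers' Training Data in Learnware

Claude

*Autonomous unpublished manuscript*

## Abstract

A *learnware* is a trained model published with a *specification*, which should describe the developer's data without disclosing it. The most common specification, the reduced kernel mean embedding (RKME), compresses $n$ records into $m$ weighted points and adds no noise. Lei, Tan and Zhou asked which kernels make this compression private, and whether smoothness suffices. We study these questions for data with a density bounded above and below on a cube of fixed dimension. For every real-analytic shift-invariant kernel whose spectral density is bounded below near the origin, we prove that the exactly optimal RKME, released with infinite precision, can be simulated in total variation from low-degree moments of the data. The best membership advantage of an unbounded adversary against the worst target is then of order $\min\{1,m/\sqrt n\}$, once $m$ exceeds a power of $\log n$. This is sharp up to constants for the Gaussian and Cauchy kernels, and up to logarithms for the whole class. Smoothness does not suffice: we construct an infinitely differentiable radial kernel whose RKME of size $\Theta(\log^2 n)$ consists almost entirely of near-exact copies of training records.

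## 1 Introduction

The learnware paradigm [Zhou, 2016, Zhou and Tan, 2024] lets a user solve a new task by reusing models that others have trained. Developers submit models to a dock system, which finds the helpful ones by comparing specifications. Since developers do not share their data, the paradigm depends on specifications being safe to publish.

Lei et al. [2024] began the theory of this question for the Gaussian RKME. Their thesis is that a deterministic algorithm can protect data through compression alone. They ask which kernels have this ability, name the Cauchy kernel as a candidate, and ask whether all smooth kernels have it.

A dimension count cannot settle the matter, since a single real number can encode a whole dataset. The RKME is the exact solution of a non-convex problem whose input is infinite-dimensional, and its trailing digits depend on moments of every order. The problem is also very badly conditioned, and a small change in the data can move the solution to another basin. A guarantee against all adversaries must control the exact law of this solution as $m$ grows with $n$.

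This paper provides such a guarantee. Our contributions are as follows.

- We prove that, for analytic kernels and sizes up to about $\sqrt n$, the RKME reveals the moments of degree about $m^{1/d}$ and essentially nothing more. In particular, no adversary can recover any record to high precision.
- We determine the linkage risk of each target in this range. For the Gaussian and Cauchy kernels it is $\Theta(\sqrt{m/n})$ at interior targets and $\Theta(m/\sqrt n)$ at the worst target. Thus $\sqrt n$, the lower end of the range of sizes recommended by Lei et al., is where worst-case protection ends.
- We prove that analyticity cannot be replaced by infinite differentiability, even among scale mixtures of Gaussian kernels.

## 2 Preliminary

**Data.** The dataset $D=\{X_1,\dots,X_n\}$ is drawn independently from a distribution $\mathcal P$ on $\Omega=[-1,1]^d$. Its density lies between constants $p_0>0$ and $p_1<\infty$ and need not be continuous. We write $\mathcal P_n$ for the empirical measure.

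**Kernels.** Let $k(x,x')=\kappa(x-x')$, where $\kappa(u)=\int e^{i\omega\cdot u}\,d\Lambda(\omega)$ for a symmetric probability measure $\Lambda$. Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$, and put $\Phi(x)=k(x,\cdot)$.

**Definition 2.1** (Admissible kernel)**.** *The kernel is* admissible *if $\kappa$ is real-analytic and $\Lambda$ dominates a positive multiple of Lebesgue measure near the origin. It is* regular *if, in addition, it is Gaussian or $d\Lambda\ge ce^{-C|\omega|}d\omega$.*

Every such kernel with $\kappa$ analytic, integrable and of positive integral is admissible. The kernels $(1+\gamma|u|^2)^{-\alpha}$ with $\alpha,\gamma>0$, including the Cauchy kernel, are regular (Appendix C.6).

**Specification.** For $\theta=(\beta_j,z_j)_{j\le m}$, put
$$
\mu=\frac1n\sum_{i=1}^n\Phi(X_i),\qquad y_\theta=\sum_{j=1}^m\beta_j\Phi(z_j),\qquad G(\theta)=\|\mu-y_\theta\|_{\mathcal H}^2 .
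$$
Fix $B\ge1$. The feasible set $\Theta$ is given by $z_j\in\Omega$ and $\sum_j|\beta_j|\le B$, either with or without the requirement $\beta_j\ge0$. The RKME $R(D)$ is a global minimizer of $G$ on $\Theta$, released as an unordered set of pairs. Ties are broken by any measurable rule that ignores the order of the records.

The constraints ensure that a minimizer exists. For the Gaussian kernel with $d=1$ and a suitable $B$, every unconstrained minimizer satisfies them (Appendix C.6).

**Scales.** Throughout, we put
$$
\ell=\big\lceil\max\{m^{1/d},\log n\}\big\rceil,\qquad 
\varrho=\begin{cases}1&\text{if $k$ is regular},\\ \log\ell&\text{otherwise},\end{cases}\qquad 
L=\lceil A\varrho^2\ell\rceil ,
$$
where $A$ is a sufficiently large constant. The positive constants $A,c,C$ depend only on $k,d,p_0,p_1,B$, and $n$ is large in terms of these. The kernel is admissible except in Theorem 3.4. All proofs are in Appendix C.

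## 3 Specification reveals only moments

We first identify the information in a specification. Let $s_L(D)$ be the vector of empirical moments of degree at most $L$ in each variable.

**Theorem 3.1** (Moment equivalence)**.**

*(a) There is a deterministic map $\mathrm{Sim}$, not depending on the data, such that*
$$
d_{\rm TV}\big(R(D),\ \mathrm{Sim}(s_L(D))\big)\le n^{-2}+Ce^{-cn/L^{2d}} .
$$

*(b) Let $m\ge C\log^dn$. For every dataset, $\theta=R(D)$ satisfies $\|\mu-y_\theta\|_{\mathcal H}\le n^{-3}$. Moreover, every polynomial $q$ of degree at most $c\ell/\varrho$ in each variable satisfies*
$$
\Big|\sum_j\beta_jq(z_j)-\frac1n\sum_iq(X_i)\Big|\le n^{-3}\sup_\Omega|q| .
$$

Part (a) compares the laws of two random specifications. It therefore holds against an adversary who reads every digit.

**Technical overview.** The simulator solves the RKME problem after discarding the high moments. The proof of (a) has three steps.

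1. Optimality forces the synthetic points to be quantitatively independent. Otherwise one of them could be removed cheaply and put to better use.
2. The randomness of the low moments then makes the optimum isolated, with quadratic growth.
3. The high moments can now be cancelled *exactly* by a tiny change of the low moments. This change almost preserves volume, so it is statistically invisible.

### 3.1 Consistency risk evaluation

**Quantifying approach.** Lei et al. ask whether a synthetic point nearly equals a record. We also allow the adversary to process the specification first.

**Definition 3.2** (Consistency risk)**.** *An adversary sees $R(D)$ and lists at most $n$ points. The risk $R_C(\delta)$ is the supremum, over adversaries, of the probability that some listed point is within $\delta$ of some record.*

**Theorem 3.3** (Bound of consistency risk)**.** *We have*
$$
R_C(n^{-8})\le C/n+Ce^{-cn/L^{2d}} .
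$$
*In particular, the risk tends to zero when $\varrho^{2d}m=o(\sqrt n)$.*

The exponent $8$ is not optimized. Some polynomially small tolerance is needed, since otherwise blind guessing succeeds.

### 3.2 Smoothness does not preserve data

The next kernel meets every requirement of admissibility except analyticity.

**Theorem 3.4** (A smooth kernel that copies records)**.** *Let $d=1$, let $\mathcal P$ be uniform, and let the weights be nonnegative. There are a $C^\infty$ scale mixture of Gaussian kernels and sizes $n_j\to\infty$, $m_j\asymp\log^2n_j$, with the following property. With probability tending to one, $(1-o(1))m_j$ points of $R(D)$ lie within $n_j^{-j}$ of pairwise distinct records. In particular, $R_C(n_j^{-8})\to1$.*

At these same sizes, every admissible kernel has consistency risk $O(1/n)$.

## 4 Specification defends data inference up to size $\sqrt n$

**Quantifying approach.** We use the games of Lei et al., with no restriction on the adversary. It knows $\mathcal P$ and the mechanism, chooses a target $x$, and sees all points and weights. It must decide whether the dataset contains $x$ or a fresh record in its place. The largest possible difference between its true and false positive rates is a total variation distance.

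**Definition 4.1** (Linkage risk)**.** *Put*
$$
R_L(x)=d_{\rm TV}\big(R(\{x,X_2,\dots,X_n\}),\ R(\{X_1,\dots,X_n\})\big),\qquad R_L=\sup_{x\in\Omega}R_L(x).
$$

### 4.1 Linkability risk evaluation

The exposure of a target is measured by
$$
K_t(x)=\prod_{r=1}^d\Big(\frac{\sqrt{1-x_r^2}}{t}+\frac1{t^2}\Big)^{-1}.
$$
This is of order $t^d$ at a fixed interior point. Its maximum, $t^{2d}$, is attained at the corners.

**Theorem 4.2** (Linkage risk of each target)**.** *For all $m$ and all $x\in\Omega$,*
$$
R_L(x)\le C\varrho^{2d}\sqrt{K_\ell(x)/n}+Ce^{-cn/L^{2d}} .
$$
*If $m\ge C\log^dn$, then also*
$$
R_L(x)\ge c\min\Big\{1,\ \varrho^{-d}\sqrt{K_\ell(x)/n}\Big\},\qquad R_L(x)\ge1-\frac{C\varrho^{2d}n}{K_\ell(x)} .
$$

For a regular kernel and $C\log^dn\le m\le c\sqrt{n/\log n}$, this gives $R_L(x)\asymp\sqrt{K_\ell(x)/n}$ uniformly in $x$.

**Corollary 4.3** (Worst-case linkage risk)**.** *For $m\ge C\log^dn$,*
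$$
c\min\Big\{1,\frac{m}{\varrho^d\sqrt n}\Big\}\le R_L\le C\varrho^{2d}\frac m{\sqrt n}.
$$
*For a regular kernel, $R_L\to0$ if and only if $m=o(\sqrt n)$, and $R_L\to1$ if $m/\sqrt n\to\infty$.*

**Remark.** Corollary 4.5 of Lei et al. asserts protection for all $m\le n/2$ against one prescribed brute-force adversary. Corollary 4.3 shows that this does not extend to all adversaries who see the specification.

### 4.2 Inference risk evaluation

In the inference game, the adversary knows part of a target and guesses a hidden attribute. The risk $R_I$ is the largest gain in its success probability caused by including the target in $D$. Once the complete target is fixed, a correct guess is a randomized test applied to $R(D)$. Hence $R_I\le R_L$, for any tolerance on the guess.

### 4.3 Data preservation and search ability

By Theorem 3.1(b), a size of order $\log^dn$ preserves every distance between embeddings up to $2n^{-3}$, which is far below the sampling error. Thus accurate search and vanishing risks hold together throughout
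$$
C\log^dn\le m\ll\sqrt n/\varrho^{2d}.
$$
At the lower end, the linkage and inference risks are at most $n^{-1/2}$ times a power of $\log n$. For regular kernels the upper end cannot be raised.

## 5 Discussion

The guarantees come from the adversary's uncertainty about the other records. They are not differential privacy, and they do not apply to an adversary who knows all the other records.

Our analysis has three further limitations. It concerns global minimizers, whereas implementations may stop at local ones. The dimension is fixed and the constants are not optimized, so the bounds are rates rather than numerical certificates. Finally, the worst targets are the corners of the cube, and other supports or tails may have other thresholds. Kernels of finite smoothness also remain to be classified.

## 6 Concluding remarks

Deterministic compression by an RKME does preserve training data for every admissible kernel, because the exact specification can be simulated from about $m$ moments. The protection of the most exposed record ends near $m=\sqrt n$. For a kernel that is merely smooth, the same compression can publish raw records at polylogarithmic size.

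# A Related work

## A.1 Related work of learnware

The RKME specification underlies the Beimingwu system [Tan et al., 2024]. The closest work is Lei et al. [2024], from which we take the questions and the three kinds of risk. Our proofs use none of its results. A later paper [ICML, 2026] studies the risk that a specification adds to a released model, through an RKHS-smoothed total variation and a stability analysis of the generator. We bound the unsmoothed total variation of the specification alone, and give matching attacks.

## A.2 Related work of privacy

Protection by the randomness of the other records is known as noiseless privacy [Bhaskar et al., 2011]. Aubinais et al. [2023] prove an $O(n^{-1/2})$ membership bound for functions of a fixed finite-dimensional empirical mean. Azize and Basu [2024] show that the leakage of a mean about a target is governed by a Mahalanobis distance. Our $K_t$ is the analogous quantity for polynomial features, and our attack is a test of this familiar kind. Neither result covers the RKME, which is not given as a function of finitely many fixed means.

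Dong et al. [2022] argued that dataset condensation is private without noise. Carlini et al. [2022] observed that the argument rests on an assumption that already implies privacy. Kernel and moment summaries can also be protected by adding noise [Balog et al., 2018, Ding et al., 2026].

Several ideas in the proofs are borrowed. Lemma C.3 is a weighted sampling inequality of the type studied by Mastroianni and Totik [2000]. Lemma C.4 bounds Fisher information by a vector field, as in Malliavin calculus and Ball et al. [2003]. Lemma C.5 combines Carathéodory's elimination with a conditional gradient step [Bach et al., 2012]. Step 2 of Lemma C.7 is the volume argument behind Jensen's lemma [Crandall et al., 1992]. The scale $\sqrt n$ is known for polynomial least squares [Cohen et al., 2013], and Kuijlaars [2000] describes the related tendency of Gaussian quadrature to find extreme atoms first.

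# B Background

## B.1 Notations

Let $\Pi_t$ be the polynomials of degree at most $t$ in each variable, and let $\|\cdot\|_\infty$ be the supremum norm on $\Omega$. Let $T_\alpha$ be the tensor Chebyshev polynomials. For $f=\sum_\alpha\hat f_\alpha T_\alpha$, let $f_t\in\Pi_t$ be the partial sum. Put
$$
\varphi=(T_\alpha)_{\alpha\in\{0,\dots,L\}^d\setminus\{0\}},\qquad N=(L+1)^d-1,\qquad s=s_L(D)=\frac1n\sum_i\varphi(X_i)\in\mathbb R^N .
$$
Write $\nu_\theta=\sum_j\beta_j\delta_{z_j}$, and call the $z_j$ *nodes*. Let $\operatorname{dist}(\theta,\theta')$ be the Euclidean distance, minimized over relabelings of the pairs.

Set $(a,b)=(\log\ell,\log\ell)$ for the Gaussian kernel, $(1,1)$ for the other regular kernels, and $(1,\log\ell)$ otherwise. Then $\varrho=b/a$. Put $\eta=e^{-b\varrho\ell}$, so that
$$
\eta\le1/n,\qquad e^{-aL}\le\eta^A. \tag{1}
$$
**In Appendix C.1 the constants $c,C$ do not depend on $A$.** The constant $A$ is chosen last, and then $n$ is taken large.

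## B.2 Classical tools

- *Markov's inequality.* For $q\in\Pi_t$, $\|\partial_rq\|_\infty\le t^2\|q\|_\infty$.
- *Chebyshev coefficients.* If $f$ is holomorphic and bounded by $H$ on the product of Bernstein ellipses of parameter $\sigma>1$, then $|\hat f_\alpha|\le2^dH\sigma^{-|\alpha|_1}$.
- *Analytic characteristic functions.* If $\kappa$ is analytic at $0$, then $\int e^{c|\omega|}d\Lambda<\infty$ for some $c>0$ [Lukacs, 1970, Ch. 7, applied to each coordinate].
- *Riesz's formula.* A trigonometric polynomial of degree at most $L$ satisfies
$$f'(\xi)=\sum_{i=1}^{2L}\frac{(-1)^{i+1}f(\xi+u_i)}{4L\sin^2(u_i/2)},\qquad u_i=\frac{(2i-1)\pi}{2L}.$$
- *Bernstein's quadrature theorem.* The uniform law on $[-1,1]$ has an equal-weight quadrature rule, exact to degree $t$, with $O(t^2)$ not necessarily distinct nodes in $[-1,1]$ [see Gilboa and Peled, 2017].

# C Proofs

## C.1 Lemmas

We first compare $\mathcal H$ with polynomials in both directions.

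**Lemma C.1.** *Let $\sqrt\ell\le t\le\ell^2$ be an integer.*

*(i) Every $f\in\mathcal H$ satisfies $\|f-f_t\|_{C^3(\Omega)}\le e^{-cat}\|f\|_{\mathcal H}$.*

*(ii) For $q\in\Pi_t$ with $\|q\|_\infty\le1$, there is $h\in\mathcal H$ with $\|h-q\|_{C^2(\Omega)}\le e^{-bt}$ and $\|h\|_{\mathcal H}\le e^{Cbt}$.*

*Proof.* (i) Write $f(x)=\int e^{i\omega\cdot x}F(\omega)\,d\Lambda$ with $\|F\|_{L^2(\Lambda)}=\|f\|_{\mathcal H}$. Then
$$|f(x+iy)|^2\le\|f\|_{\mathcal H}^2\int e^{-2\omega\cdot y}d\Lambda .$$
So $f$ is holomorphic and bounded by $C\|f\|_{\mathcal H}$ on a fixed product of ellipses. For the Gaussian kernel it is bounded by $e^{Ct}\|f\|_{\mathcal H}$ on the ellipses of parameter $\sqrt t$. Sum the coefficient bounds over $|\alpha|_\infty>t$, using $\|T_\alpha\|_{C^3}\le C|\alpha|^6$.

(ii) Put $v=e^{-3b}/16$ and $S(u)=(\sin(vu)/(vu))^{3t}$. Let $T$ be the Taylor polynomial of $1/S$ of degree $t$. On the complex disc $|u|\le1/v$ we have $|S|^{\pm1}\le2^t$. Hence the $i$-th Taylor coefficient of $1/S$ is at most $2^tv^i$ in modulus, and $|ST-1|\le(8v)^t$ for $|u|\le2$. Set
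$$h(x)=q(x)\prod_r(ST)(x_r).$$
The inequalities of Cauchy and Markov give $\|h-q\|_{C^2(\Omega)}\le Ct^4(8v)^t\le e^{-bt}$.

On $\mathbb R^d$ we have $|q(x)|\le\prod_r(2\max\{1,|x_r|\})^t$. Therefore
$$|h(x)|\le\prod_r(C/v)^t\max\{1,v|x_r|\}^{-t},$$
and $\|h\|_{L^2}\le e^{Cbt}$. By the Paley–Wiener theorem, the Fourier transform of $h$ is supported in $[-3tv,3tv]^d$. On this cube $d\Lambda\ge e^{-Ct}d\omega$: indeed $3tv\le t$ when $b=1$, and $3tv\le1/\ell$ when $b=\log\ell$. Thus $\|h\|_{\mathcal H}\le e^{Ct}\|h\|_{L^2}$. $\square$

**Cells and layers.** We use the angular coordinates $x=\cos\xi$, with $\xi\in[0,\pi]^d$. Let $M=C_0L$, where the integer $C_0=C_0(d)$ is fixed in Lemma C.3. Divide $[0,\pi]^d$ into $M^d$ cubes of side $\pi/M$. These cubes, and their images in $\Omega$, are called *cells*.

For the cell $Q$ with index $(i_1,\dots,i_d)\in\{1,\dots,M\}^d$, put $\iota_r=\min\{i_r,M+1-i_r\}$ and $\iota_Q=\prod_r\iota_r$. Then
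$$
\mathcal P(Q)\asymp\iota_Q/M^{2d}\asymp1/K_L(x)\qquad(x\in Q). \tag{2}
$$
Let $\mathcal B_Q$ be the law on $Q$ with angular density $\prod_r(2M/\pi)\sin^2(M\xi_r)$. A *layer* is a family of independent points in which $n_Q$ points have law $\mathcal B_Q$, for each $Q$. We allow two choices. In a *simple* layer $n_Q=1$. In a *thick* layer $n_Q$ is a fixed positive integer times $\iota_Q$.

**Lemma C.2.** *The records can be given independent labels with the following property. Except with probability $Ce^{-cn/L^{2d}}$, the records $X_2,\dots,X_n$ contain, conditionally on the labels, a thick layer with $n_Q\ge\max\{2,cn\mathcal P(Q)\}$.*

*Proof.* We have $\sin^2(M\xi_r)/\sin\xi_r\le CM/\iota_r$ on $Q$. So the density of $\mathcal B_Q$ in the variable $x$ is at most $CM^{2d}/\iota_Q$. Hence $\mathcal P$ is a mixture of the laws $\mathcal B_Q$, with weights $\pi_Q=c\iota_Q/M^{2d}$, and a remainder. Label each record by its component.

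We may assume that $n/L^{2d}$ is large. By Chernoff's bound, every label $Q$ occurs at least $(n-1)\pi_Q/2$ times, except with probability $\sum_Qe^{-(n-1)\pi_Q/8}$. Since $\iota_Q\ge\sum_r\iota_r/d$, this sum is bounded by a product of geometric series, and is at most $Ce^{-cn/L^{2d}}$. $\square$

**Lemma C.3.** *Let $f$ be a vector of trigonometric polynomials of degree at most $L$ in each variable, each even or odd in each variable. For either kind of layer, put $\|f\|_*^2=\sum_Qn_Q\operatorname{avg}_Q|f|^2$. If $C_0$ is large, then*
$$
\|\partial_rf\|_*\le CL\|f\|_*,\qquad \sum_Qn_Q\sup_Q|f|^2\le4\|f\|_*^2,\qquad \sum_Qn_Q\inf_Q|f|^2\ge\tfrac14\|f\|_*^2 .
$$

*Proof.* Extend the weight $n_Q$ evenly and periodically. A shift by $u$ in one coordinate changes it by a factor of at most $2+M|u|$. Riesz's formula, with the shifts reduced to $[-\pi,\pi]$, gives
$$
\|\partial_rf\|_*\le C\sum_{i\ge1}\frac L{i^2}\Big(\frac{Mi}L\Big)^{1/2}\|f\|_*\le C\sqrt{LM}\,\|f\|_*
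$$
with an absolute constant. The fundamental theorem of calculus, applied in each variable, gives
$$
\sup_Q|f-\operatorname{avg}_Qf|\le\sum_{\emptyset\ne I\subset\{1,\dots,d\}}(\pi/M)^{|I|}\operatorname{avg}_Q|\partial_If| .
$$
The $n_Q$-weighted $\ell^2$ norm of the left side is thus at most $((1+C/\sqrt{C_0})^d-1)\|f\|_*\le\|f\|_*/4$. On each cell, the supremum and infimum of $|f|$ differ from its root mean square by at most twice the left side. The triangle inequality finishes the proof. $\square$

A layer hides the position of any other record from the moments.

**Lemma C.4.** *Let $Y$ be the sum of $\varphi$ over a layer. If $x=\cos\xi$ and $x'=\cos\xi'$ lie in the same cell $Q_0$, then*
$$
d_{\rm TV}\big(Y+\varphi(x),\,Y+\varphi(x')\big)\le CL\Delta,\qquad \Delta=|\xi-\xi'|/\sqrt{n_{Q_0}} .
$$

*Proof.* Let $\xi_i$ be the angular positions of the points of the layer. For $w\in\mathbb R^N$ put $p_w(\xi)=w\cdot\varphi(\cos\xi)$ and $[w]=\|\nabla p_w\|_*$. This is a norm. Define the matrix $\Gamma$ by
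$$w^\top\Gamma w'=\sum_i\nabla p_w(\xi_i)\cdot\nabla p_{w'}(\xi_i).$$
By Lemma C.3, for every position of the layer,
$$
\tfrac14[w]^2\le w^\top\Gamma w\le4[w]^2,\qquad 
\sum_Qn_Q\sup_Q\big(L^2|\nabla p_w|^2+|\nabla^2p_w|^2\big)\le CL^2[w]^2. \tag{3}
$$
In particular,
$$
|w'^\top\Gamma w|\le H[w']\ \text{ for all }w'\quad\Longrightarrow\quad[w]\le4H. \tag{4}
$$

Let $v=\varphi(x)-\varphi(x')$ and $w=\Gamma^{-1}v$. By (3), $|w'\cdot v|\le C\Delta[w']$ for all $w'$, so $[w]\le C\Delta$. Consider the vector field $U=(\nabla p_w(\xi_i))_i$ on the space of positions. The derivative of $Y$ along $U$ is $\Gamma w=v$.

Let $e^{-V}$ be the joint density of the positions, and put $Z=U\cdot\nabla V-\operatorname{div}U$. The density vanishes quadratically on the boundary and $U$ is smooth. Integration by parts therefore gives, for smooth $f$,
$$
\mathbb E[v\cdot\nabla f(Y)]=\mathbb E[f(Y)Z],\qquad 
\mathbb EZ^2=\mathbb E\big[\operatorname{tr}((DU)^2)+U^\top\nabla^2V\,U\big].
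$$
Apply the first identity to $f(\cdot+\tau v)$ and integrate over $\tau\in[0,1]$. This bounds the desired distance by $\mathbb E|Z|$. It remains to bound each term of $\mathbb EZ^2$ by $CL^2\Delta^2$.

For the first term, let $\partial$ differentiate one coordinate of $\xi_i$. Then $\Gamma\,\partial w=-(\partial\Gamma)w$, so (3) and (4) give
$$[\partial w]\le C\big(L|\nabla p_w(\xi_i)|+|\nabla^2p_w(\xi_i)|\big).$$
Also $|\partial U|\le2[\partial w]+|\nabla^2p_w(\xi_i)|$. Summing squares and using (3), we get $\|DU\|_{\rm HS}^2\le CL^2[w]^2\le CL^2\Delta^2$.

For the second term, $\nabla^2V$ is diagonal. Its entries are $2M^2/\sin^2(M\xi_{i,r})$, each of mean $4M^2$. Let $S_i$ be the supremum of $|\nabla p_w|$ over the cell of $\xi_i$. Suppose that moving $\xi_i$ within its cell changes $(\Gamma,w)$ to $(\tilde\Gamma,\tilde w)$. Then $\tilde\Gamma(\tilde w-w)=(\Gamma-\tilde\Gamma)w$, so $[\tilde w-w]\le CS_i$ by (3) and (4). Hence $S_i$ changes by at most a constant factor, and so it is comparable to a variable independent of $\xi_i$. Consequently
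$$\mathbb E[U^\top\nabla^2V\,U]\le CM^2\,\mathbb E\sum_iS_i^2\le CL^2\Delta^2 .\qquad\square$$

In the next three lemmas we assume $M^d\le n$, as is the case whenever $D$ contains a layer. Thus $m,L,N\le n\le1/\eta$. The first of them shows that near-optimal specifications are nondegenerate.

**Lemma C.5.** *There are $\varepsilon_0\ge\eta^C$ and an integer $t_1\asymp\varrho\ell$ with the following property. Suppose that $D$ has a record in every cell and $G(\theta)\le\min G+\varepsilon_0$. Then $\theta$ is* poised*, meaning that there are $\lambda_1,\dots,\lambda_m\in\Pi_{t_1}$ with*
$$
\lambda_j(z_i)=\delta_{ij},\qquad\|\lambda_j\|_\infty\le\eta^{-C},\qquad|\beta_j|\ge\eta^C. \tag{5}
$$

*Proof.* **Step 1: the residual is not too small.** Given any $\theta'\in\Theta$, choose $q\in\Pi_\ell$ that vanishes at its nodes and has $\|q\|_\infty=1$. This is possible because $\dim\Pi_\ell>m$. Lemma C.3, applied to $q(\cos\xi)$, gives
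$$\int q^2\,d(\mathcal P_n-\nu_{\theta'})\ge\frac1{16n}.$$
Apply Lemma C.1(ii) to $q^2$ with $t=2\ell$. The approximation error is at most $n^{-2}$. We obtain $\|\mu-y_{\theta'}\|\ge\varepsilon:=e^{-Cb\ell}$.

**Step 2: a spare node is useful.** Suppose that $\theta'$ has a zero weight, and write $y'=y_{\theta'}$. The average over $i$ of $\langle\mu-y',\Phi(X_i)-y'\rangle$ is $\|\mu-y'\|^2$. So this inner product is at least $\varepsilon^2$ for some $i$. For $\tau=\varepsilon^2/(1+B)^2$, the embedding $(1-\tau)y'+\tau\Phi(X_i)$ is feasible and lowers $G$ by at least
$$2\varepsilon_0:=\varepsilon^4/(1+B)^2 .$$
Thus $G(\theta')\ge G(\theta)+\varepsilon_0$. Since all residuals have norm at most $1+B$,
$$
\|y_\theta-y_{\theta'}\|\ge\sigma:=\frac{\varepsilon_0}{2(1+B)}\quad\text{whenever $\theta'\in\Theta$ has a zero weight.} \tag{6}
$$

**Step 3: independence.** Setting one weight to zero in (6) gives $|\beta_j|\ge\sigma$. Now let $\|w\|_1=1$. After changing the sign of $w$, assume that $\sum_j\operatorname{sign}(\beta_j)w_j\ge0$. Move the weights along $\beta-\tau w$ until one of them first vanishes.

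This path is feasible, since signs are preserved and the $\ell^1$ norm does not increase. The shrinking coordinates carry at least half of $\|w\|_1$, so the path stops at some $\tau\le2B$. By (6),
$$\Big\|\sum_jw_j\Phi(z_j)\Big\|\ge\frac{\sigma}{2B}.$$

Define $\Phi_t(x)\in\mathcal H$ by $\langle f,\Phi_t(x)\rangle=f_t(x)$. By Lemma C.1(i) with $t_1=\lceil C\varrho\ell\rceil$, the last bound holds for $\Phi_{t_1}$ with $\sigma/(4B)$ on the right. By duality there are $f^{(j)}\in\mathcal H$ of norm at most $4B/\sigma$ with $\langle f^{(j)},\Phi_{t_1}(z_i)\rangle=\delta_{ij}$. Take $\lambda_j=f^{(j)}_{t_1}$. $\square$

By Markov's inequality, the nodes of a poised specification are $\eta^C$-separated.

Let $g(\theta)\in\mathbb R^N$ be twice the vector of nonconstant Chebyshev coefficients of $(y_\theta)_L$. The map $g$ and its first two derivatives are bounded by $n^C$. We omit the constant coefficient because moving records cannot change the total mass of $\mathcal P_n$. The next lemma uses shift invariance to show that this loses nothing.

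**Lemma C.6.** *If $A$ is large and $\theta,\theta'$ are poised, then*
$$
|Dg(\theta)w|\ge\eta^C|w|\ \text{ for all }w,\qquad |g(\theta)-g(\theta')|\ge\eta^C\operatorname{dist}(\theta,\theta').
$$

*Proof.* **Step 1: a criterion.** Fix a constant $C_1$. Let $u$ be a linear combination of evaluations of a function and of its first derivatives at points of $\Omega$, with coefficients of total size at most $\eta^{-C_1}$. Suppose that
$$
|u(q)|\ge\eta^{C_1}\|q\|_\infty>0\quad\text{for some }q\in\Pi_{3t_1}. \tag{7}
$$
Put $f(x)=u(k(x,\cdot))$. We claim that the nonconstant coefficients of $f_L$ have norm at least $\eta^C$.

Normalize $\|q\|_\infty=1$. Apply Lemma C.1(ii) to an antiderivative of $q$ in $x_1$, with $t$ a large multiple of $\varrho\ell$. This gives $h$ with $\|h\|_{\mathcal H}\le\eta^{-C}$ and $|u(\partial_1h)|\ge\eta^{C_1}/2$. The squared norm on $\mathcal H$ of the functional $h\mapsto u(\partial_1h)$ is
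$$
u_xu_{x'}\,\partial_{x_1}\partial_{x'_1}\kappa(x-x')=-u(\partial_1^2f).
$$
Hence $|u(\partial_1^2f)|\ge\eta^C$. By Lemma C.1(i) and (1), replacing $f$ by $f_L$ changes this quantity by at most $\eta^{cA-C}$. The constant coefficient does not contribute to $u(\partial_1^2f_L)$, and $|u(\partial_1^2T_\alpha)|\le\eta^{-C_1}L^6$. The claim follows.

**Step 2: the derivative.** For a unit vector $w=(\dot\beta,\dot z)$, take
$$u(h)=\sum_j\big(\dot\beta_jh(z_j)+\beta_j\dot z_j\cdot\nabla h(z_j)\big).$$
The product of $\lambda_j^2$ with an affine function has zero value and gradient at the other nodes. Its value and gradient at $z_j$ can be prescribed. Choose them to select the largest coordinate of $w$. By (5) and Markov's inequality, this product satisfies (7). The first inequality follows.

**Step 3: two specifications.** By Step 2 and Taylor's theorem, the second inequality holds when $\operatorname{dist}(\theta,\theta')\le\delta$, for some $\delta=\eta^C$. Otherwise it suffices to verify (7) for $u=\nu_\theta-\nu_{\theta'}$, because $\Theta$ has diameter at most $n^C$. Let $\delta'=\delta\eta^{C'}$ with $C'$ large.

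Suppose first that some $z_j$ is at distance at least $\delta'$ from all nodes of $\theta'$. Let $\lambda'_i$ be the polynomials (5) for $\theta'$. The polynomials
$$
1-\sum_i\lambda'_i(x),\qquad \lambda'_i(x)\,(x-z'_i)\cdot(z_j-z'_i)\quad(i\le m)
$$
vanish at all nodes of $\theta'$. Either the first has modulus at least $1/2$ at $z_j$, or some $|\lambda_i'(z_j)|\ge1/(2m)$. So one of them, say $p$, has $|p(z_j)|\ge\delta'^2/(2m)$. Then $u(\lambda_jp)=\beta_jp(z_j)$, and (7) holds.

In the remaining case, separation lets us relabel so that $|z_j-z'_j|<\delta'$ for all $j$. Then some $j$ has $|\beta_j-\beta'_j|\ge\delta/(2\sqrt m)$. Since $u(\lambda_j)=\beta_j-\beta'_j+O(\eta^{-C}\delta')$, (7) holds again. $\square$

We now define the simulator. For $s\in\mathbb R^N$ put
$$
F_s(\theta)=\|y_\theta\|_{\mathcal H}^2-2(\widehat{y_\theta})_0-\langle s,g(\theta)\rangle ,
$$
and let $\mathrm{Sim}(s)$ be a measurably chosen minimizer of $F_s$ on $\Theta$. For $s=s_L(D)$, the reproducing property gives
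$$
G(\theta)=\|\mu\|^2+F_s(\theta)-e(\theta),\qquad e(\theta)=\frac2n\sum_i\big(y_\theta-(y_\theta)_L\big)(X_i). \tag{8}
$$

**Lemma C.7.** *Let $A$ be large. If $D$ consists of a simple layer and arbitrary fixed records in $\Omega$, then*
$$d_{\rm TV}\big(R(D),\mathrm{Sim}(s_L(D))\big)\le n^{-2}.$$

*Proof.* **Step 1: the moments as uniform coordinates.** Subdivide the cells into angular cubes of side $\rho\asymp n^{-C_1}$, where $C_1$ is a large constant. Replace the density of each point of the layer by its averages on these cubes. This costs at most $n^C\rho\le n^{-3}$ in total variation. Condition on the cube containing each point.

Let $J$ be the Jacobian of $s$ with respect to the angular coordinates. Then $JJ^\top=\Gamma/n^2$, and $[w]^2\ge2^{-d}|w|^2$ by orthogonality of cosines. So (3) shows that the least singular value of $J$ is at least $c/n$.

At the centers of the cubes, choose $N$ columns forming a matrix $J_0$ of largest absolute determinant. By Cramer's rule, the other columns are combinations of these with coefficients in $[-1,1]$. Hence $\|J_0^{-1}\|\le n^C$. Condition also on the coordinates that were not chosen.

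The $N$ free coordinates are uniform on an open cube of side $\rho$. The second derivatives of $s$ are at most $n^C$. For large $C_1$, the square Jacobian $J'$ therefore satisfies $\|J_0^{-1}J'-I\|\le n^{-5}$ throughout the cube. So $s$ maps the cube diffeomorphically onto an open set $\mathcal V$, with an $n^C$-Lipschitz inverse and a determinant that is constant up to a factor $1+O(n^{-4})$.

At a further cost $O(n^{-4})$, we may take $s$ uniform on $\mathcal V$. The dataset is now a function of $s$. For a suitable $\tau=n^{-C}$, the set
$$\mathcal V_\tau=\{s:\bar B(s,\tau)\subset\mathcal V\}$$
has volume at least $(1-n^{-3})|\mathcal V|$. Indeed, it contains the image of every point farther than $2\|J_0^{-1}\|\tau$ from the boundary of the cube.

Write $e(\theta,s)$ for the remainder in (8). The first two derivatives of $\theta\mapsto y_\theta$ have $\mathcal H$-norm at most $n^C$. Hence Lemma C.1(i) and (1) give
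$$
|e|,\quad|\nabla_\theta e|,\quad\|\nabla^2_\theta e\|,\quad\operatorname{Lip}_s(\nabla_\theta e)\ \le\ \eta^{cA-C}. \tag{9}
$$

**Step 2: the simulated optimum is isolated.** Choose $\chi=n^{-C}$ with $\chi\max|g|\le\tau$. Let $\mathcal S$ be the relatively closed set of $s\in\mathcal V$ for which some $\theta\in\Theta$ satisfies
$$
F_s(\theta')-F_s(\theta)\ge\frac\chi2|g(\theta')-g(\theta)|^2\quad\text{for all }\theta'\in\Theta. \tag{10}
$$
For $u\in\mathcal V_\tau$, let $\theta_u$ minimize $F_u-\frac\chi2|g|^2$, and put $T(u)=u+\chi g(\theta_u)$. Expanding the square shows that (10) holds with $s=T(u)$ and $\theta=\theta_u$. So $T(\mathcal V_\tau)\subset\mathcal S$.

Adding the optimality inequalities for $u$ and $u'$ gives $\langle u-u',g(\theta_u)-g(\theta_{u'})\rangle\ge0$. Thus $T$ does not decrease distances. Its inverse is $1$-Lipschitz and cannot increase outer measure. Therefore
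$$|\mathcal S|\ge|\mathcal V_\tau|\ge(1-n^{-3})|\mathcal V|.$$

Let $s\in\mathcal S$, with $\theta$ as in (10). By (8), (9) and Lemma C.5, every $\theta'$ with $F_s(\theta')\le F_s(\theta)+\varepsilon_0/2$ is poised, including $\theta$ itself. Apply Lemma C.6 to these $\theta'$, and use the gap $\varepsilon_0/2$ for the others. This gives
$$
F_s(\theta')-F_s(\theta)\ge\eta^C\operatorname{dist}(\theta,\theta')^2\quad\text{for all }\theta'\in\Theta. \tag{11}
$$
In particular, $\theta=\mathrm{Sim}(s)$. Adding (11) for two points $s_1,s_2\in\mathcal S$, with minimizers $\theta_1,\theta_2$, gives
$$2\eta^C\operatorname{dist}(\theta_1,\theta_2)^2\le\langle s_1-s_2,g(\theta_1)-g(\theta_2)\rangle.$$
So $\mathrm{Sim}$ is $\eta^{-C}$-Lipschitz on $\mathcal S$.

**Step 3: exact cancellation of the high moments.** For poised $\theta$ and $s'\in\mathcal V$, put
$$
W(\theta,s')=Dg(\theta)\big(Dg(\theta)^\top Dg(\theta)\big)^{-1}\nabla_\theta e(\theta,s').
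$$
This vector does not depend on the labeling of $\theta$. By Lemma C.6, (9) and the identity $X^{-1}-Y^{-1}=X^{-1}(Y-X)Y^{-1}$, its size and its Lipschitz constants in both arguments are at most $\eta^{cA-C}$.

Let $s\in\mathcal S\cap\mathcal V_\tau$ and $\theta=\mathrm{Sim}(s)$. For large $A$, the contraction principle gives a unique $s'=\Psi(s)\in\bar B(s,\tau)$ with
$$
s'=s-W(\theta,s'). \tag{12}
$$
By (8), the true objective for the dataset indexed by $s'$ equals, up to a constant,
$$F_s+E,\qquad E(\cdot)=\langle W(\theta,s'),g(\cdot)\rangle-e(\cdot,s').$$
By construction, $\nabla E(\theta)=0$. Moreover, $E$ is invariant under relabeling, and its Hessian is at most $\eta^{cA-C}$ on the convex set $\Theta$. Hence
$$|E(\theta')-E(\theta)|\le\eta^{cA-C}\operatorname{dist}(\theta,\theta')^2 .$$
For large $A$, (11) shows that $\theta$ is the unique minimizer of the true objective, up to relabeling. That is, *the true RKME at $\Psi(s)$ equals $\mathrm{Sim}(s)$ exactly*.

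**Step 4: comparison of laws.** By (12) and the Lipschitz bounds,
$$|s_1-s_2|\le(1+\eta^{cA-C})\,|\Psi(s_1)-\Psi(s_2)|.$$
Choose $A$ so large that this factor is at most $1+n^{-5}$. Since $N\le n$, the map $\Psi$ decreases outer measure by a factor of at most $1+O(n^{-4})$.

For any Borel set $\mathcal E$ of specifications, $\Psi$ maps $\{s\in\mathcal S\cap\mathcal V_\tau:\mathrm{Sim}(s)\in\mathcal E\}$ into $\{s'\in\mathcal V:R\in\mathcal E\}$. Thus
$$\Pr(R\in\mathcal E)\ge\Pr(\mathrm{Sim}(s)\in\mathcal E)-O(n^{-3}).$$
Taking complements gives the reverse inequality. Finally, $\mathrm{Sim}$ does not depend on the conditioning in Step 1, so we can average over it. $\square$

## C.2 Proof of Theorem 3.1

(a) Use Lemma C.2, condition on everything except one simple layer, and apply Lemma C.7.

(b) Here $\ell=\lceil m^{1/d}\rceil$, so $\dim\Pi_{\ell-2}\le m$. By Carathéodory's theorem, some probability measure on at most $m$ records agrees with $\mathcal P_n$ on $\Pi_{\ell-2}$. Lemma C.1(i) and optimality give
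$$\|\mu-y_\theta\|\le2e^{-ca(\ell-2)}.$$
Let $t=\lfloor c'\ell/\varrho\rfloor$, and let $q\in\Pi_t$ have $\|q\|_\infty\le1$. If $c'$ is small, Lemma C.1(ii) gives
$$
\Big|\int q\,d(\mathcal P_n-\nu_\theta)\Big|\le(1+B)e^{-bt}+2e^{Cbt-ca(\ell-2)}\le e^{-c''\ell}.
$$
Both bounds are at most $n^{-3}$ when $\ell\ge C\log n$. $\square$

## C.3 Proof of Theorem 3.3

Lemmas C.4 and C.7 have the following consequence. Suppose that $D'$ consists of $n-1$ independent records and contains a layer. If $x=\cos\xi$ and $x'=\cos\xi'$ lie in one cell $Q$, then
$$
d_{\rm TV}\big(R(D'\cup\{x\}),R(D'\cup\{x'\})\big)\le2n^{-2}+\frac{CL|\xi-\xi'|}{\sqrt{n_Q}}. \tag{13}
$$
Indeed, Lemma C.7 replaces each specification by the same function of its moments, and Lemma C.4 compares the moments.

We may assume that $L^{2d}\le n$. Divide each cell in $\Omega$ into boxes with sides between $n^{-5}$ and $2n^{-5}$, and choose a reference point in each box. Within a box, $|\xi-\xi'|\le Cn^{-5/2}$, so the right side of (13) is $O(n^{-2})$.

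Let $\mathcal E_i$ be the event that the labels of the records other than $X_i$ provide a simple layer. It is independent of $X_i$. On $\mathcal E_i$, give the adversary instead the specification in which $X_i$ is replaced by its reference point. By (13), the probability of listing a point within $n^{-8}$ of $X_i$ changes by $O(n^{-2})$.

The new list depends on $X_i$ only through its box. There are $O(n^{5d})$ boxes, and the $n^{-8}$-neighborhood of a list has $\mathcal P$-measure $O(n^{1-8d})$. So the new list succeeds with probability $O(n^{1-3d})=O(n^{-2})$.

Sum over $i$. The event in Lemma C.2 implies every $\mathcal E_i$, because $n_Q\ge2$. $\square$

## C.4 Proof of Theorem 3.4

**The kernel.** Put $h_0=w_0=1$. For $j\ge1$ put $h_j=n_j^{-j}$ and $w_j=h_j^{\,j}$, where $n_j$ increases sufficiently fast. Let
$$\kappa(u)=\sum_{j\ge0}w_je^{-u^2/h_j^2}.$$
This function is $C^\infty$, since $\sum_jw_jh_j^{-r}<\infty$ for every $r$. Normalizing it does not change the minimizers. Write $\|\cdot\|_j$ for the embedding norm of the $j$-th Gaussian, so that $G(\theta)=\sum_jw_j\|\mathcal P_n-\nu_\theta\|_j^2$.

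Fix a large $j$, and put $n=n_j$, $h=h_j$ and $t=\lceil\log n\rceil$. Take Bernstein's equal-weight rule $u_1,\dots,u_m$ of degree $2t$. By repeating it if necessary, arrange that $m=m_j\asymp t^2$. Let $p$ be the vector of $\mathcal P$-orthonormal polynomials of degree at most $t$.

With probability tending to one, the following hold:

- The records are pairwise $n^{-3}$-separated, by a union bound.
- There are distinct records $v_1,\dots,v_m$ with $|v_i-u_i|\le n^{-3/4}$, by Chernoff's bound.
- We have $|\int p\,d(\mathcal P_n-\mathcal P)|^2\le t^{3/2}/n$, because the expectation of the left side is $t/n$.

**A competitor made of records.** The polynomials $p$ and their derivatives are bounded by $t^C$. Hence $\frac1m\sum_ip(v_i)p(v_i)^\top\succeq I/2$, and the vector
$$r=\int p\,d\mathcal P_n-\frac1m\sum_ip(v_i)$$
has $|r|^2=O(t^{3/2}/n)$. The least-norm solution of $\sum_i\epsilon_ip(v_i)=r$ satisfies $|\epsilon|^2\le2|r|^2/m=o(1/n)$ and $\sum_i\epsilon_i=0$. Thus
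$$\nu_0=\sum_i(1/m+\epsilon_i)\delta_{v_i}$$
is feasible and agrees with $\mathcal P_n$ on $\Pi_t$.

By Lemma C.1(i), the Gaussians of index below $j$ contribute at most $e^{-c_jt\log t}$ to its objective, where $c_j>0$ depends only on the earlier widths. This is $o(w_j/n)$ if $n_j$ is chosen large enough. Those of index above $j$ contribute $o(w_j/n)$ if the later sizes are large enough. By separation of the records,
$$\|\mathcal P_n-\nu_0\|_j^2=\frac1m-\frac1n+o(1/n).$$
So the optimal measure $\nu=\sum_i\beta_i\delta_{z_i}$ satisfies
$$
w_j^{-1}\|\mathcal P_n-\nu\|_0^2+\|\mathcal P_n-\nu\|_j^2\le\frac1m-\frac1n+o(1/n). \tag{14}
$$

**The optimum must copy.** Apply Lemma C.1(ii) to the Gaussian of index $0$ and to $q=1$, with both $\ell$ and the degree equal to the least $t'$ such that $t'\log t'\ge2\log n$. It gives a function of norm at most $n^C$ that is within $n^{-2}$ of $1$ on $\Omega$. Since $w_j=n^{-j^2}$, (14) implies $\sum_i\beta_i=1+O(n^{-2})$.

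Put $f(z)=\sum_le^{-(z-X_l)^2/h^2}$. By separation, $f\le1+1/n$. Let $\bar\beta$ be the mean weight. Expanding the second norm in (14) gives
$$
\sum_i(\beta_i-\bar\beta)^2+\sum_{i\ne i'}\beta_i\beta_{i'}e^{-(z_i-z_{i'})^2/h^2}+\frac2n\sum_i\beta_i\Big(1+\frac1n-f(z_i)\Big)=o(1/n).
$$
All three terms are nonnegative. The first gives $\beta_i\ge1/(2m)$ for every $i$. The third then gives $f(z_i)\ge1/2$ for all but $o(m)$ nodes, and each such node is within $h$ of a record. The second shows that no two nodes are within $2h$ of each other, so these records are distinct. $\square$

## C.5 Proof of Theorem 4.2 and Corollary 4.3

**Upper bound.** Let $Q$ be the cell of $x$. By Lemma C.2 and (13), replacing $x$ by a draw from $\mathcal P(\cdot\mid Q)$ changes the law of the specification by at most
$$C/\sqrt{n\mathcal P(Q)}+Ce^{-cn/L^{2d}}.$$
After a random permutation, the resulting dataset has density $N_Q/(n\mathcal P(Q))$ with respect to $\mathcal P^n$, where $N_Q$ counts the records in $Q$. By the Cauchy–Schwarz inequality, its distance from $\mathcal P^n$ is at most $1/\sqrt{n\mathcal P(Q)}$. Now use (2) and $K_L\le(L/\ell)^{2d}K_\ell$.

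**Lower bounds.** Let $t\asymp\ell/\varrho$ be the degree in Theorem 3.1(b). Let $F$ be the Fejér kernel of degree $t$, normalized by $F(0)=1$. For $x=\cos\xi$, define $q\in\Pi_t$ by
$$
q(\cos u)=\prod_r\frac{F(u_r-\xi_r)+F(u_r+\xi_r)}{1+F(2\xi_r)} .
$$
Then $q(x)=1$, and on $[0,\pi]$ each factor lies between $0$ and $C(1+t|u_r-\xi_r|)^{-2}$. Using $\sin u_r\le\sin\xi_r+|u_r-\xi_r|$, we obtain
$$
V:=n\,\mathbb Eq(X_1)^2\le\frac{Cn}{K_t(x)}\le\frac{C\varrho^{2d}n}{K_\ell(x)},\qquad \mathbb Eq(X_1)=o(1).
$$

Put $S=\sum_{i\ge2}(q(X_i)-\mathbb Eq(X_i))$, so that $\mathbb ES^2\le V$. By Theorem 3.1(b), the adversary can compute a statistic that equals, up to $O(n^{-2})$, either $S+1$ if the target is present or $S+q(X_1)$ if it is absent. Thresholding at $1/2$ has advantage at least $1-CV$, by Chebyshev's inequality.

For the other bound, put $w=1+2\sqrt V$. Let $f$ rise linearly from $0$ at $-w$ to $1$ at $w$, and be constant outside. The adversary answers "present" with probability $f$ of its statistic. Since $|S|\le2\sqrt V$ with probability at least $3/4$,
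$$
\mathbb Ef(S+1)-\mathbb Ef(S)\ge\frac3{8w},\qquad \mathbb Ef(S+q(X_1))-\mathbb Ef(S)\le\frac{o(1)}w .
$$
The error in the statistic costs $O(n^{-2}/w)$. The advantage is therefore at least $1/(4w)\ge c\min\{1,V^{-1/2}\}$.

The corollary follows from $\max_xK_\ell(x)=\ell^{2d}\asymp m^2$ and $e^{-cn/L^{2d}}\le CL^d/\sqrt n$. $\square$

## C.6 Proof of the remarks in Section 2

**Regular kernels.** We have
$$(1+\gamma|u|^2)^{-\alpha}\propto\int_0^\infty\tau^{\alpha-1}e^{-\tau}e^{-\tau\gamma|u|^2}d\tau .$$
Its spectral density is proportional to $\int_0^\infty\tau^{\alpha-1-d/2}e^{-\tau-|\omega|^2/(4\gamma\tau)}d\tau$. Restricting the integral to $\tau\in[1+|\omega|,2+|\omega|]$ bounds it below by $ce^{-C|\omega|}$.

**Unconstrained Gaussian minimizers.** Let $d=1$, $\kappa(u)=e^{-\gamma u^2}$ and $m<n$, with distinct records. At an unconstrained minimizer the residual $r=\mu-y_\theta$ is nonzero. The nodes are distinct and the weights are nonzero, since a spare node could reduce the residual.

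Stationarity gives $r(z_j)=r'(z_j)=0$. So the exponential sum $e^{\gamma z^2}r(z)$ has at least $2m$ zeros, counted with multiplicity. By Descartes' rule of signs, the atoms of $\mathcal P_n-\nu_\theta$ change sign at least $2m$ times. Negative atoms occur only at the $m$ nodes. Hence every weight is positive and every node lies between two records. Finally,
$$e^{-4\gamma}\Big(\sum_j\beta_j\Big)^2\le\|y_\theta\|^2\le\|\mu\|^2\le1,$$
so $B=e^{2\gamma}$ suffices. $\square$
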